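# Deterministic matrix-by-vector complexity of linear systems with bounded $p$-norm condition number

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many matrix-by-vector products a deterministic method needs to solve an $n\times n$ system $Ax=b$ when only a bound $\kappa$ on the $p$-norm condition number is known. If products with $A$ and $A^\top$ are allowed, the answer is $\Theta(\kappa\log(1/\varepsilon))$ for every fixed $1<p<\infty$, $\kappa\ge12$ and large enough $n$. For $p=1,\infty$ it is the same up to a factor $\log n$. The upper bounds come from new iterations with $\mathcal O(n)$ memory. Without the transpose, a constant condition number already forces $\Omega(n^{1/2})$ products for $p=\infty$ and $\Omega(n^{2/3})$ products for $p=1$. Preconditioned GMRES with a fixed, non-explicit probing matrix attains both orders up to a factor $\log n$.

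**Keywords:** condition number, matrix-free method, GMRES, square function, lower bound, SimRank

## 1. Introduction

Oseledets, Ovchinnikov and Katrutsa [1] compute SimRank from a linear system for a diagonal correction. Its matrix $F$ is never formed, but a product with $F$ can be obtained from a Lyapunov equation. They bound the condition number of $F$ independently of $n$ and choose GMRES [2] on this basis, aiming at a deterministic method of linear complexity. Their bound is not Euclidean. It is stated in the 1-norm, and its proof, which controls row sums, gives it in the $\infty$-norm.

This leads to a general question. Bounds in the 1- and $\infty$-norms are often the easiest to prove, while the theory of Krylov methods is Euclidean, and changing the norm can multiply the condition number by a power of $n$. *What does a non-Euclidean condition number guarantee to a deterministic matrix-free method?*

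We show that, with the transpose, every $p$-norm condition number is as good as the Euclidean one, up to a constant for $1<p<\infty$ and a logarithm for $p=1,\infty$. The best earlier bounds that we know in this model are $\mathcal O(\kappa^{2p/(p+2)})$ for $2<p<\infty$ and $\mathcal O(\kappa^2\log n)$ for $p=\infty$. We obtain linear dependence on $\kappa$ and prove that it is optimal.

Without the transpose, every deterministic method needs a power of $n$ products. We find this power for both norms that occur in [1], and the two answers differ.

The results concern the condition number alone. We do not claim that GMRES is slow on the particular matrix $F$, which has more structure, and we do not study the cost of a product with $F$.

## 2. Problem Statement

Let $1\le p\le\infty$, $1/p+1/p'=1$, $n\ge2$, $\kappa\ge1$ and $0<\varepsilon\le1/2$. An unknown real $n\times n$ matrix satisfies

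$$\|A\|_p\le1,\qquad \|A^{-1}\|_p\le\kappa. \tag{1}$$

A *method* is a deterministic procedure which receives these parameters and a vector $b$, requests products adaptively, and returns $\tilde x$ with

$$\|A\tilde x-b\|_p\le\varepsilon\|b\|_p .$$

Its vectors need not lie in a Krylov subspace, and arithmetic is exact. Denote by $Q_p$ the least worst-case number of products when both $A$ and $A^\top$ are available, and by $Q_p^{\rm tf}$ the same number when only $A$ is available.

**Theorem 1.** *Let $r=\max(p,p')$. All constants hidden in $\mathcal O$ are absolute.*

1. *For $1<p<\infty$, $Q_p=\mathcal O(r^{3/2}\kappa\log(1/\varepsilon))$. For $p=1,\infty$, $Q_p=\mathcal O(\kappa\log n\log(1/\varepsilon))$. The methods use $\mathcal O(n)$ memory.*
2. *If $\kappa\ge12$ and $n\ge\kappa^3\ln^2(\kappa/\varepsilon)$, then $Q_p\ge\frac{\kappa}{8}\ln(1/\varepsilon)-1$ for every $p$.*
3. *If $\kappa\ge9$ and $\varepsilon\le1/3$, then $Q^{\rm tf}_p>\sqrt n-2$ for every $p$, and $Q_1^{\rm tf}>n^{2/3}/64-1$.*
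4. *$Q_p^{\rm tf}=\mathcal O(\kappa n^{\alpha}\log n+\log(1/\varepsilon))$, where $\alpha=\frac{2p}{p+2}$ for $p\le2$ and $\alpha=\frac12+\frac1p$ for $p\ge2$.*

Since $\alpha=2/3$ for $p=1$ and $\alpha=1/2$ for $p=\infty$, parts 3 and 4 give the same exponent at both ends.

Below, $u\cdot v$ is the scalar product. All other products, quotients and functions of vectors are taken elementwise.

## 3. Square function method

Our iterations alternate between two vectors, $y_t$ and $x_t$. The vector $y_t$ is chosen before $x_t$ is known, which causes an error quadratic in the image of the step $\Delta_t=x_t-x_{t-1}$. The usual analysis bounds the total error by $\sum_t\|\Delta_t\|_p^2$. We sum over time inside each coordinate first, and work with the *square function* $(\sum_t\Delta_t^2)^{1/2}$. This requires two rules:

1. a rule for $y_t$ whose total loss is bounded by a square function;
2. a rule for $x_t$ whose total gain is at least a square function.

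### 3.1 Two scalar estimates

Fix $2\le r<\infty$ and put $\lambda=(3r)^r$. Define

$$\Psi(g,s)=(|g|-s)_+^r,\qquad U(x,\sigma)=(8r)^{r/2}|x|^r+2r\sigma^{r-2}x^2-2\sigma^r$$

for $s,\sigma\ge0$, with the convention $\sigma^0=1$. Both functions are convex and differentiable in the first argument. We write $\Psi'$ and $U'$ for these derivatives.

**Lemma 1.** *Let $a_0,\dots,a_T$ be real numbers, and put*
$$G_t=\sum_{k=1}^ta_k,\qquad s_t=\Big(\sum_{k=1}^t(a_k-a_{k-1})^2\Big)^{1/2},\qquad y_t=\Psi'(G_{t-1}+a_{t-1},s_{t-1}).$$
*Then*
$$\sum_{t=1}^Ty_ta_t\ge2^{-r}|G_T|^r-\lambda s_T^r .$$

*Proof.* Let $\psi(v)=v_+^r$. For $s\ge0$ and real $z$, put $\bar s=\sqrt{s^2+z^2}$ and $\tau=\bar s-s$. Then $|z|\le\bar s$ and $z^2\le2\tau\bar s$. We claim that for every real $v$

$$\psi(v+z-\tau)\le\psi(v)+\psi'(v)z+\tfrac{\lambda}{9}(\bar s^r-s^r). \tag{2}$$

We may assume $z\neq0$. If $v\ge2r\bar s$, then $\zeta=rz/v$ satisfies $|\zeta|\le1/2$ and $\zeta^2\le r\tau/v$. Since $e^{\zeta-\zeta^2}\le1+\zeta$ for $\zeta\ge-1/2$,

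$$\psi(v+z-\tau)\le v^re^{\zeta-r\tau/v}\le v^r(1+\zeta)=\psi(v)+\psi'(v)z .$$

If $v<2r\bar s$, then $\psi''\le r^2(3r\bar s)^{r-2}$ almost everywhere between $v$ and $v+z$. Hence

$$\psi(v+z)-\psi(v)-\psi'(v)z\le\tfrac{\lambda}{9}\bar s^{\,r-1}\tau\le\tfrac{\lambda}{9}(\bar s^r-s^r),$$

and (2) follows because $\psi$ is nondecreasing.

We have $\Psi(g,s)=\psi(g-s)+\psi(-g-s)$. Apply (2) to the two terms with $g=G_{t-1}+a_{t-1}$, $s=s_{t-1}$ and $z=\pm(a_t-a_{t-1})$:

$$\Psi(G_t,s_t)\le\Psi(g,s_{t-1})+y_t(a_t-a_{t-1})+\tfrac{2\lambda}{9}(s_t^r-s_{t-1}^r).$$

By convexity, $\Psi(g,s_{t-1})\le\Psi(G_{t-1},s_{t-1})+y_ta_{t-1}$. Summation gives

$$\Psi(G_T,s_T)\le\sum_ty_ta_t+\tfrac{2\lambda}{9}s_T^r.$$

It remains to use $\Psi(G,s)\ge2^{-r}|G|^r-s^r$ and $1+2\lambda/9\le\lambda$. ∎

**Lemma 2.** *Let $g_1,\dots,g_T$ be real numbers, $H_t=\sum_{k=1}^tg_k$ and $x_0=\sigma_0=0$. The equations*

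$$\lambda U'(x_t,\sigma_t)=-H_t,\qquad \sigma_t=\sqrt{\sigma_{t-1}^2+(x_t-x_{t-1})^2} \tag{3}$$

*have a solution at each step. For any choice of solutions and every real $u$,*
$$\sum_{t=1}^Tg_t(x_t-u)\le\Gamma^r|u|^r-\lambda\sigma_T^r,\qquad \Gamma=3r\sqrt{10r}.$$

*Proof.* After substitution of $\sigma_t$, the left side of the first equation is continuous in $x_t$ and tends to $\pm\infty$ as $x_t\to\pm\infty$. So a solution exists.

For $\bar\sigma=\sqrt{\sigma^2+z^2}$ we claim that

$$U(x+z,\bar\sigma)\ge U(x,\sigma)+U'(x,\sigma)z. \tag{4}$$

Integration of the elementary inequality $(|v|^{r-2}v-|x|^{r-2}x)(v-x)\ge2^{2-r}|v-x|^r$ gives

$$|x+z|^r-|x|^r-r|x|^{r-2}xz\ge2^{2-r}|z|^r .$$

Since $\bar\sigma\ge\sigma$, the first two terms of $U$ therefore exceed their linear approximation by at least

$$4(2r)^{r/2}|z|^r+2r\sigma^{r-2}z^2.$$

The third term decreases by $2(\bar\sigma^r-\sigma^r)\le r\bar\sigma^{r-2}z^2$. If $z^2\le\sigma^2/r$, this is at most $2r\sigma^{r-2}z^2$. Otherwise $\bar\sigma^2\le2rz^2$, and it is at most $(2r)^{r/2}|z|^r$. This proves (4).

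Summation by parts, (3) and (4) give

$$\sum_tg_tx_t=H_Tx_T-\sum_tH_{t-1}(x_t-x_{t-1})\le H_Tx_T+\lambda U(x_T,\sigma_T).$$

By (3), $x_T$ minimizes the convex function $x\mapsto H_Tx+\lambda U(x,\sigma_T)$. So the right side is at most $H_Tu+\lambda U(u,\sigma_T)$. Finally, comparing $2ru^2$ with $\sigma^2$ gives $2r\sigma^{r-2}u^2\le\sigma^r+(2r)^{r/2}|u|^r$. Hence $U(u,\sigma)\le(10r)^{r/2}|u|^r-\sigma^r$. ∎

### 3.2 Iteration for $1<p<\infty$

Algorithm 1 applies the two rules in every coordinate. One step consists of two products, $\mathcal O(n)$ elementary operations and $n$ independent scalar equations.

**Algorithm 1: Square function iteration**

**Data:** exponent $r\ge2$, matrix $B$ with $\|B\|_r\le1$, vectors $h,d$, number of steps $T$.
**Result:** the averages $\bar x,\bar y$ of $x_t,y_t$ over $t=1,\dots,T$.

Set $a_0=-h$, and set $x_0,\sigma_0,s_0,G_0,H_0$ to zero. For $t=1,\dots,T$:

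1. $y_t=\Psi'(G_{t-1}+a_{t-1},s_{t-1})$.
2. $g_t=B^\top y_t+d$ and $H_t=H_{t-1}+g_t$.
3. Find $x_t,\sigma_t$ from (3), taking the least root $x_t$ in each coordinate.
4. $a_t=Bx_t-h$, $G_t=G_{t-1}+a_t$ and $s_t=\sqrt{s_{t-1}^2+(a_t-a_{t-1})^2}$.

**Theorem 2.** *Let $1<p<\infty$, $r=\max(p,p')$, $\|A\|_p\le1$ and $Ax_*=b$. If $p\ge2$, run Algorithm 1 with $(B,h,d)=(A,b,0)$ and put $\tilde x=\bar x$. If $p<2$, run it with $(B,h,d)=(A^\top,0,-b)$ and put $\tilde x=\bar y$. Then*

$$\|A\tilde x-b\|_p\le\frac{38\,r^{3/2}}{T}\,\|x_*\|_p .$$

*Proof.* We use the classical Marcinkiewicz–Zygmund argument. For independent standard Gaussian variables $\gamma_t$,

$$\mathbb E\Big\|\sum_t\gamma_t\Delta_t\Big\|_r^r=\mathbb E|\gamma_1|^r\,\|\sigma_T\|_r^r,\qquad \mathbb E\Big\|B\sum_t\gamma_t\Delta_t\Big\|_r^r=\mathbb E|\gamma_1|^r\,\|s_T\|_r^r,$$

because $a_t-a_{t-1}=B\Delta_t$. Thus $\|s_T\|_r\le\|\sigma_T\|_r$.

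Sum Lemmas 1 and 2 over the coordinates and combine them. The square functions can be dropped, and $g_t\cdot x_t-y_t\cdot a_t=d\cdot x_t+h\cdot y_t$. So for every vector $u$,

$$2^{-r}\|G_T\|_r^r+\sum_t(d\cdot x_t+h\cdot y_t)-H_T\cdot u\le\Gamma^r\|u\|_r^r. \tag{5}$$

Let $p\ge2$ and take $u=x_*$. The linear terms cancel, so $\|G_T\|_p\le2\Gamma\|x_*\|_p$. Here $G_T=T(A\bar x-b)$.

Let $p<2$. Then $\sum_td\cdot x_t=-x_*\cdot G_T$. By Young's inequality, $x_*\cdot G_T\le(2\|x_*\|_p)^p+2^{-r}\|G_T\|_r^r$, so (5) gives

$$-H_T\cdot u\le\Gamma^r\|u\|_r^r+(2\|x_*\|_p)^p .$$

The case $x_*=0$ is trivial. Otherwise choose the direction of $u$ so that $-H_T\cdot u=\|H_T\|_p\|u\|_r$, and its length so that the two terms on the right are equal. This gives $\|H_T\|_p\le4\Gamma\|x_*\|_p$, where $H_T=T(A\bar y-b)$. Since $4\Gamma\le38r^{3/2}$, both cases are proved. ∎

### 3.3 Iteration for $p=1,\infty$ with inexact products

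At the endpoints the same idea gives explicit formulas, and it applies to every *box–simplex game*

$$\min_{x\in[-1,1]^n}\ \max_{y\in\mathcal S_m}L(x,y),\qquad L(x,y)=y\cdot(Bx-h)+d\cdot x .$$

Here $\mathcal S_m$ is the probability simplex in $\mathbb R^m$. The sign $\propto$ means normalization to unit sum. The rule for $y_t$ below is due to Steinhardt and Liang [3]. The rule for $w_t$ is a normalized variant of a step size rule of Ene, Nguyen and Vladu [4].

**Algorithm 2: Endpoint iteration**

**Data:** $m\times n$ matrix $B$ with $\|B\|_\infty\le1$, vectors $h,d$, number of steps $T$.
**Result:** the averages $\bar x,\bar y$.

Set $x_0=0$, $a_0=-h$, $\pi_1=\mathbf 1$, $w_1=\mathbf 1/n$ and $\eta=1/5$. For $t=1,\dots,T$:

1. $y_t\propto\pi_t\exp(\eta a_{t-1})$ and $g_t=B^\top y_t+d$.
2. Obtain $x_t$ by clipping the entries of $x_{t-1}-g_t/w_t$ to $[-1,1]$.
3. $a_t=Bx_t-h$ and $\pi_{t+1}=\pi_t\exp(\eta a_t-\eta^2(a_t-a_{t-1})^2)$.
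4. $w_{t+1}\propto w_t(1+\Delta_t^2/8)$.

**Theorem 3.** *Let $0\le\delta\le1/4$. Suppose that each $a_t$ is computed with error at most $\delta$ in the $\infty$-norm, and each $g_t$ with error at most $\delta$ in the 1-norm. Then the duality gap satisfies*

$$\max_yL(\bar x,y)-\min_xL(x,\bar y)\le\frac{\frac12+2\ln n+5\ln m}{T}+6\delta .$$

*Proof.* Let $a_t,g_t$ denote the computed vectors, and put

$$M=\max_j\sum_t\Delta_{t,j}^2,\qquad E=\sum_tw_t\cdot\Delta_t^2 .$$

Consider $y_t$ first. The entries of $\zeta=\eta(a_t-a_{t-1})$ have modulus at most $(2+2\delta)/5\le1/2$. With $Z=\pi_t\cdot\exp(\eta a_{t-1})$, we have

$$\|\pi_{t+1}\|_1=Z\,y_t\cdot e^{\zeta-\zeta^2}\le Z(1+y_t\cdot\zeta)\le Ze^{y_t\cdot\zeta},\qquad \|\pi_t\|_1=Z\,y_t\cdot e^{-\eta a_{t-1}}\ge Ze^{-\eta y_t\cdot a_{t-1}} .$$

Hence $\ln\pi_{T+1,i}\le\ln m+\eta\sum_ty_t\cdot a_t$ for every $i$. The Cauchy–Schwarz inequality gives

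$$(a_t-a_{t-1})_i^2\le(B\Delta_t)_i^2+9\delta\le\sum_j|B_{ij}|\Delta_{t,j}^2+9\delta .$$

Substituting the formula for $\pi_{T+1,i}$, we get

$$\sum_t(a_{t,i}-y_t\cdot a_t)\le5\ln m+M/5+9\delta T/5. \tag{6}$$

Next, $x_t$ minimizes $g_t\cdot x+\frac12w_t\cdot(x-x_{t-1})^2$ over the box. So for every $u$ in the box,

$$g_t\cdot(x_t-u)\le\tfrac12w_t\cdot\big[(u-x_{t-1})^2-(u-x_t)^2-\Delta_t^2\big].$$

Sum over $t$, using $w_1\cdot u^2\le1$, $(u-x_t)^2\le4$ and $w_{t+1}-w_t\le w_t\Delta_t^2/8$. The sum is at most $\frac12+E/4-E/2$.

We have $w_{T+1,j}\le1$, and $0.8z\le\ln(1+z)\le z$ on $[0,1/2]$. Taking logarithms in step 4 therefore gives $M/10\le\ln n+E/8$. Consequently

$$\sum_tg_t\cdot(x_t-u)\le\tfrac12+2\ln n-M/5. \tag{7}$$

In the sum of (6) and (7), $M$ cancels. Replacing $a_t,g_t$ by their exact values costs at most $4\delta T$. After this replacement, the maximum of the left side over $i$ and $u$ is $T$ times the duality gap. ∎

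### 3.4 Putting it all together

*Proof of Theorem 1, part 1.* It suffices to halve the residual of a system with an arbitrary right-hand side $b\ne0$. One more product then gives the new residual, and we restart $\lceil\log_2(1/\varepsilon)\rceil$ times.

For $1<p<\infty$, use Theorem 2 with $T=\lceil76r^{3/2}\kappa\rceil$.

For $p=1,\infty$, put $\hat b=b/(\kappa\|b\|_p)$, so that $\|A^{-1}\hat b\|_p\le1$. We use Algorithm 2 with $m=2n$.

- For $p=\infty$, take $B=\begin{pmatrix}A\\-A\end{pmatrix}$, $h=\begin{pmatrix}\hat b\\-\hat b\end{pmatrix}$ and $d=0$. Then $\max_yL(\bar x,y)=\|A\bar x-\hat b\|_\infty$. The point $x=A^{-1}\hat b$ shows that $\min_xL(x,\bar y)\le0$.
- For $p=1$, take $B=\begin{pmatrix}A^\top\\-A^\top\end{pmatrix}$, $h=0$ and $d=-\hat b$. Let $z(y)$ be the first half of $y$ minus its second half. Then $\min_xL(x,\bar y)=-\|Az(\bar y)-\hat b\|_1$. Some $y\in\mathcal S_m$ has $z(y)=A^{-1}\hat b$, so $\max_yL(\bar x,y)\ge0$.

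In both cases the residual is at most the duality gap. For $T=\lceil28\kappa\ln(2n)\rceil$ and $\delta\le1/(24\kappa)$, the gap is at most $1/(2\kappa)=\|\hat b\|_p/2$. ∎

Thus at the endpoints the inner products with $A$ and $A^\top$ need only the accuracy $1/(24\kappa)$, whatever $n$ and $\varepsilon$ are. Only the residual at each restart is computed exactly.

## 4. Lower bound with the transpose

The classical lower bounds [5] hide a bad system by rotations, which do not preserve (1) for $p\ne2$. We hide it in nearly $\pm1$ vectors with disjoint supports. The construction even preserves the sign pattern of an $M$-matrix.

Let $\kappa\ge12$, $\gamma=1-2/\kappa$ and $\theta=1-1/\kappa$. Denote by $\mathcal M$ the set of matrices $A=(I-\gamma N)/2$, where $N$ is nonnegative, has zero diagonal, and has row and column sums at most one. Since $\|N\|_p\le1$, they satisfy (1) for all $p$.

**Lemma 3.** *Let $\ell=q+2$ and $n\ge2\kappa\ell^2$. Let $J$ be a nonnegative tridiagonal matrix, indexed by $0,\dots,\ell-1$, with zero diagonal and with row and column sums at most one. For every deterministic procedure using $q$ products with $A$ or $A^\top$, there are $A\in\mathcal M$ and $b\neq0$ such that*

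$$\frac{\|A\tilde x-b\|_p}{\|b\|_p}\ge\frac1\kappa\big[(I-\gamma\theta J)^{-1}\big]_{\ell-1,0}.$$

*If $J$ is symmetric, so is $A$.*

*Proof.* Take $\ell$ disjoint blocks of $s=\lceil\kappa\ell\rceil$ coordinates, with indicator vectors $\mathbf 1_k$. Denote the queried vectors by $x_1,\dots,x_q$ and put $x_{q+1}=\tilde x$. As soon as $x_1,\dots,x_k$ are known, choose $u_k$, supported on block $k$, with

$$\|u_k\|_\infty\le1,\qquad\|u_k\|_2^2=\theta s,\qquad u_k\perp\mathbf 1_k,x_1,\dots,x_k .$$

Such a vector exists. There are at most $\ell$ orthogonality conditions, so a vertex of the corresponding section of the cube has at least $s-\ell\ge\theta s$ entries $\pm1$, and we scale it down. Put $b=u_0$ and

$$N=\frac1s\sum_{k,l}J_{kl}\,(\mathbf 1_k\mathbf 1_l^\top+u_ku_l^\top).$$

This matrix is nonnegative, and its row and column sums on the blocks are those of $J$. So $A\in\mathcal M$.

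Since $u_l\perp x_t$ for $l\ge t$ and $J$ is tridiagonal, $Nx_t$ and $N^\top x_t$ involve only $u_0,\dots,u_t$. Each query can therefore be answered when it is made, consistently with the final matrix.

Put $\xi_k=u_k\cdot\tilde x/(2\theta s)$ and $\rho_k=u_k\cdot(A\tilde x-b)/(\theta s)$. From $N^\top u_k=\theta\sum_lJ_{kl}u_l$ we get

$$\xi=(I-\gamma\theta J)^{-1}(e_0+\rho).$$

The inverse has $\infty$-norm at most $\kappa/2$, and $\xi_{\ell-1}=0$. So its $(\ell-1,0)$ entry is at most $\kappa\|\rho\|_\infty/2$. Finally, $\|u_k\|_{p'}\|b\|_p\le s$, so Hölder's inequality bounds the relative residual from below by $\theta\|\rho\|_\infty\ge\|\rho\|_\infty/2$. ∎

*Proof of Theorem 1, part 2.* For the lower shift $J$, the entry in Lemma 3 is

$$(\gamma\theta)^{q+1}\ge(1-3/\kappa)^{q+1}\ge e^{-4(q+1)/\kappa}.$$

Suppose that a method for $\mathcal M$ uses $q$ products, where $q+1<\frac\kappa8\ln(1/\varepsilon)$. Apply it $j=\lceil2\ln\kappa/\ln(1/\varepsilon)\rceil$ times, each time to the current residual. This takes $j(q+1)-1$ products and reaches the accuracy $\varepsilon^j\le\kappa^{-2}$. The corresponding $\ell$ is at most $\frac\kappa2\ln(\kappa/\varepsilon)$, so Lemma 3 applies. It gives the contradiction

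$$\varepsilon^j\ge\kappa^{-1}e^{-4j(q+1)/\kappa}>\varepsilon^{j/2}\varepsilon^{j/2}. \qquad ∎$$

**Corollary 1.** *For $\varepsilon\le1/24$ and in sufficiently large dimension, a deterministic procedure for box–simplex games with $\|B\|_\infty\le1$ needs $\Omega(1/\varepsilon)$ products to reach the duality gap $\varepsilon$. This holds even if it may also multiply by the entrywise absolute value $|B|$ and its transpose.*

*Proof.* By Section 3.4, such a procedure halves the residual on $\mathcal M$ with $\kappa=1/(2\varepsilon)$. On $\mathcal M$ we have $|A|=I-A$, so the additional products can be simulated. The lower bound above was proved for $\mathcal M$. ∎

**Corollary 2.** *Let $\kappa\ge12$, $\varepsilon\le\kappa^{-4}$ and $n\ge\kappa^2\ln^2(1/\varepsilon)$. A deterministic method for the symmetric matrices in $\mathcal M$ needs at least $\frac{\sqrt\kappa}{6}\ln(1/\varepsilon)-2$ products.*

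*Proof.* Take $J_{k,k\pm1}=1/2$ and define $\varphi>0$ by $\cosh\varphi=1/(\gamma\theta)$. Then $\cosh\varphi\le1+4/\kappa$, so $\varphi\le3/\sqrt\kappa$. Also $1-e^{-2\varphi}\ge1-\gamma\theta\ge2/\kappa$. The entry in Lemma 3 equals

$$\frac{2}{\gamma\theta}\,\frac{\sinh\varphi}{\sinh((\ell+1)\varphi)}\ge2(1-e^{-2\varphi})e^{-\ell\varphi}\ge\kappa^{-1}e^{-3\ell/\sqrt\kappa}.$$

If $\ell<\frac{\sqrt\kappa}6\ln(1/\varepsilon)$, the lemma applies, and the relative residual exceeds $\kappa^{-2}\varepsilon^{1/2}\ge\varepsilon$. ∎

So the rate of conjugate gradients is optimal among deterministic matrix-free methods even for symmetric diagonally dominant $M$-matrices.

## 5. Methods without the transpose

### 5.1 Lower bounds

GMRES stagnates on a cyclic shift. This does not limit other methods, since one product identifies a permutation matrix. We construct a cycle that stays hidden from any given deterministic method.

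*Proof of Theorem 1, part 3.* Let $x_1,\dots,x_q$ be the queried vectors, and put $x_{q+1}=\tilde x$. In both cases, up to a scalar factor,

$$A=I+\sum_{k=0}^{q+1}(u_{k+1}-u_k)v_k^\top,\qquad u_{q+2}=u_0=b .$$

The pair $u_k,v_k$ is chosen as soon as $x_1,\dots,x_k$ are known, with $v_k\perp x_1,\dots,x_k$. Then $Ax_t$ involves only the pairs with $k\le t$, so the answers are consistent.

*Arbitrary $p$.* Suppose that $(q+2)^2\le n$, and take $q+2$ disjoint blocks of size $q+2$. On block $k$ choose $v_k\perp x_1,\dots,x_k$ and then $u_k$ so that

$$\|v_k\|_{p'}=\|u_k\|_p=v_k\cdot u_k=1.$$

Let $X$ and $V$ have the columns $u_k$ and $v_k$, and let $C$ be the cyclic shift. Then $V^\top X=I$ and $\|X\|_p,\|V^\top\|_p\le1$. Consequently

$$A^{\pm1}=I+X(C^{\pm1}-I)V^\top,\qquad\|A^{\pm1}\|_p\le3 ,$$

and $A/3$ satisfies (1). We have $v_0\cdot A\tilde x=v_{q+1}\cdot\tilde x=0$ and $v_0\cdot b=1$. So the residual is at least $1=\|b\|_p$.

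*The case $p=1$.* Suppose that $n\ge512(q+1)^{3/2}$. We take $u_k=e_{j_k}$ and $v_k=e_{j_k}-h_k$ with distinct indices $j_k$, starting from $j_0=1$ and $h_0=0$. We maintain

$$\|h_k\|_1\le\sqrt k,\qquad\|h_k\|_\infty\le1/16 .$$

At step $t$, let $\Omega$ be the set of unused indices $i$ with $\sum_{k<t}|h_k(i)|\le1/16$. Then $|\Omega|\ge n-17t^{3/2}\ge n/2$.

Let $P$ be the orthogonal projector in $\mathbb R^\Omega$ onto the span of the restrictions of $x_1,\dots,x_t$. Its trace is at most $t$, so some $j_t\in\Omega$ has $P_{j_tj_t}\le t/|\Omega|$. Put $h_t=Pe_{j_t}$, extended by zero. Then $v_t\perp x_1,\dots,x_t$ and $\|v_t\|_2\le1$. Moreover, $\|h_t\|_2^2\le t/|\Omega|\le1/256$, which gives both required bounds on $h_t$.

By the definition of $\Omega$, at the end $\sum_k|h_k(i)|\le1/8$ for every $i$. Hence $\|A-\Pi\|_1\le1/4$, where $\Pi$ is the permutation matrix that cycles the vectors $u_k$. Therefore $\|A\|_1\le5/4$ and $\|A^{-1}\|_1\le4/3$, and $4A/5$ satisfies (1).

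Since $\Pi u_{q+1}=b$, the solution $x=A^{-1}b$ satisfies $\|x-u_{q+1}\|_1\le1/3$. So

$$\|x-\tilde x\|_1\ge v_{q+1}\cdot(x-\tilde x)=v_{q+1}\cdot x\ge\tfrac{15}{16}-\tfrac13>\tfrac12 .$$

The residual thus exceeds $3/8>1/3$. ∎

### 5.2 GMRES with a probed preconditioner

We use the theorem of Kashin [6] and Garnaev and Gluskin [7]. It states that there is an absolute constant $C_0$ such that, for $1\le s<n$, some $n\times s$ matrix $\Phi$ satisfies

$$\Phi^\top v=0\ \Longrightarrow\ \|v\|_2\le\omega\|v\|_1,\qquad\omega=C_0\sqrt{\ln(en)/s}. \tag{8}$$

The matrix $\Phi$ depends only on $n$ and $s$ and is fixed in advance. We do not construct it explicitly.

**Algorithm 3: GMRES with probing**

**Data:** products with a matrix $A$ satisfying (1), vector $b$, matrix $\Phi$, number of steps $k$.
**Result:** approximate solution $\tilde x$.

1. Compute $A\Phi$.
2. Find $Z_0$ with $\|Z_0\|_p\le\kappa$ and $Z_0(A\Phi)=\Phi$.
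3. Form $Z$ by raising all singular values of $Z_0$ below $1/(8\sqrt n)$ to this value.
4. Make $k$ steps of GMRES for $ZAx=Zb$, starting from zero.

Step 2 is feasible because $A^{-1}$ is a solution. For $p=1,\infty$ it is a linear program.

*Proof of Theorem 1, part 4.* Put $s=\lceil\kappa n^\alpha\ln(en)\rceil$. If $s\ge n$, read the whole matrix. Otherwise $\kappa<n$, and we run Algorithm 3.

The matrix $K_0=I-Z_0A$ satisfies $\|K_0\|_p\le2\kappa$, and its rows $k_i$ are orthogonal to the columns of $\Phi$. Denote singular values in decreasing order by $\sigma_j(\cdot)$, and let $\nu$ be the number of singular values of $K_0$ above $1/8$.

If $p\ge2$, then $\|k_i\|_1\le n^{1/p}\|k_i\|_{p'}\le2\kappa n^{1/p}$. By (8),

$$\nu\le64\sum_i\|k_i\|_2^2\le256\,\omega^2\kappa^2n^{1+2/p}.$$

If $p\le2$, use the concavity of $t^{p/2}$, then (8), and then the triangle inequality over the columns:

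$$\sum_j\sigma_j(K_0)^p\le\sum_i\|k_i\|_2^p\le\omega^p\Big\|\sum_j|K_0e_j|\Big\|_p^p\le(2\omega\kappa n)^p .$$

So $\nu\le(16\omega\kappa n)^p$. In both cases the choice of $s$ gives $\nu\ln(en)=\mathcal O(s)$.

Put $M=ZA$, $K=I-M$ and $R=8\kappa n$. The spectral norm of any matrix is at most $\sqrt n$ times its $p$-norm. Therefore $\|K-K_0\|_2\le1/8$, and each of $\|K\|_2$, $\|M^{-1}\|_2$ and $\|Z\|_2\|Z^{-1}\|_2$ is at most $R$. On a subspace of codimension $\nu$ we have $\|Kx\|_2\le\|x\|_2/4$. Hence $\sigma_j(K)\le1/4$ and $\sigma_j(M^{-1})\le4/3$ for $j>\nu$.

We now use Moret's estimate [8] and recall its proof. Put $g=Zb$, and let $\operatorname{vol}$ denote the volume of a parallelepiped. Unless GMRES has already found the solution, its residual after $k$ steps has the Euclidean norm

$$\frac{\operatorname{vol}(g,Mg,\dots,M^kg)}{\operatorname{vol}(Mg,\dots,M^kg)} .$$

Let $V_k=\operatorname{vol}(g,\dots,M^{k-1}g)=\operatorname{vol}(g,\dots,K^{k-1}g)$. The numerator equals $\operatorname{vol}(g,Kg,\dots,K^kg)$, which is at most $\|g\|_2V_k\prod_{j\le k}\sigma_j(K)$. The denominator is at least $V_k/\prod_{j\le k}\sigma_j(M^{-1})$. So for $k\ge\nu$ the residual is at most $R^{2\nu}3^{\nu-k}\|g\|_2$.

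Returning to the original system and norm, we obtain

$$\|A\tilde x-b\|_p\le\sqrt n\,R^{2\nu+1}3^{\nu-k}\|b\|_p .$$

Since $R\le8n^2$, it is enough to make $k=\mathcal O(s+\log(1/\varepsilon))$ steps. ∎

## 6. Comparison with existing methods

Table 1 lists deterministic methods that use the transpose.

**Table 1: Products sufficient to halve the residual, for fixed $p$**

| Method | Norm | Products | Access |
|---|---|---|---|
| Conjugate gradients on the normal equations | $p=2$ | $\mathcal O(\kappa)$ | $A$, $A^\top$ |
| Smooth minimization [9] of the squared residual | $2<p<\infty$ | $\mathcal O(\kappa^{2p/(p+2)})$ | $A$, $A^\top$ |
| Gradient descent on a smoothed maximum | $p=\infty$ | $\mathcal O(\kappa^2\log n)$ | $A$, $A^\top$ |
| Area convexity [10, 11] | $p=1,\infty$ | $\mathcal O(\kappa\log n)$ | also $\lvert A\rvert$, $\lvert A\rvert^\top$ |
| This paper | $1<p<\infty$ | $\mathcal O(\kappa)$ | $A$, $A^\top$ |
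| This paper | $p=1,\infty$ | $\mathcal O(\kappa\log n)$ | $A$, $A^\top$ |

Guzmán and Nemirovski [12] proved that the rates behind the second and third rows are optimal, up to logarithms, for general smooth convex functions. So an improvement has to use the linear structure. Sherman [10] did this for box–simplex games, with a regularizer built from $|A|$. That matrix is not available when products come from a black box. Algorithm 2 reaches the same rate without it, and Corollary 1 shows that the rate is optimal up to a logarithm for deterministic methods. Kornowski and Shamir [13] proved lower bounds in the same oracle model for games with a Euclidean ball or a simplex in place of the box.

Johnson and Jones [14] showed that an operator on $L_p$ is bounded on $L_2$ after a change of density. This suggests that Euclidean rates may be attainable, but the density depends on the unknown matrix. Our methods never compute it.

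Pairing an extrapolating step with a step that sees the current vector follows Wang and Abernethy [15]. Lemmas 1 and 2 are pathwise forms of Burkholder's square function inequalities. Such forms appear in [16], and Foster, Rakhlin and Sridharan [17] used Burkholder's method to design online algorithms. The new step here is to cancel the two directions of the inequality against each other through the matrix.

For $p=2$, lower bounds go back to Nemirovsky [5]. Dereziński, Epperly and Meyer [18] proved that $\Omega(\kappa\log(1/\varepsilon))$ products are needed with the transpose and $\Omega(n)$ without it, even with randomization. Part 4 of Theorem 1 shows that, for fixed $\kappa$ and $\varepsilon$, the second conclusion fails in every other $p$-norm.

Our lower bounds hold only for deterministic methods. With randomization, a Laplacian can be spectrally approximated from polylogarithmically many products [19]. Corollary 2 shows that symmetric diagonally dominant systems admit no deterministic solver with so few products.

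## 7. Conclusions and future work

A condition number bound in any $p$-norm gives a fast deterministic solver with linear memory, provided that products with the transpose are available. For the SimRank operator of [1] they are available: one replaces $W$ by $W^\top$ in the Lyapunov equation. Without the transpose, the bound alone gives the orders $n^{1/2}$ in the $\infty$-norm and $n^{2/3}$ in the 1-norm, up to logarithms.

We do not know whether the factor $\log n$ is needed for $p=1,\infty$. Without the transpose, the sharp dependence on $\kappa$ and the sharp exponent for $p\notin\{1,2,\infty\}$ remain undetermined. The algorithms have not been tested numerically, and their constants have not been optimized.
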